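# Dwell times decide who leads: sharp value bounds for noncooperative switched control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sampled plant whose modes are chosen by two opposing agents, each subject to a minimum dwell time. There are finitely many modes, the dynamics and rewards are bounded and Lipschitz, and the discount rate exceeds the Lipschitz constant of the dynamics. We ask which game this problem approximates when the dwell times are short. For every pair of dwell times, we determine up to constant factors the worst-case distance from its minimax value to the lower and upper values of the continuous-time game. The agent with the longer dwell time becomes the Stackelberg leader, provided the difference between the dwell times is large compared to their squares. This happens even if that agent moves second, as long as its dwell time spans many samples. With equal dwell times of at least two samples, the value can stay away from both limits. For dwell times $2\tau$ and $\tau$ of at least two samples, the worst-case error has order $\tau^{1/2}$ for a fixed number $N\ge4$ of modes, and order $\tau^{1/3}$ uniformly in $N$. We also bound the value of the simultaneous-move problem.

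*Key words:* Switched systems; dwell time; noncooperative optimal control; Stackelberg games; convergence rates.

## 1 Introduction

A switched system may have two switching signals, one set by a controller and the other by an opponent. Buşoniu, Ben Rejeb, Lal, Morarescu and Daafouz [3] solve discounted problems of this kind by optimistic minimax search with dwell time (OMSd). They allow the signals to have different minimum dwell times, and their worst-case search rate improves as the dwell times grow. The max agent is their Stackelberg leader, because it announces its mode first at each step.

However, a dwell time is also a commitment. An agent that has just switched cannot move for a while, and its opponent knows this. We ask which of the two commitments prevails: *when both agents have dwell times, who leads?* To make the question precise, we sample a continuous-time plant with period $T$ and impose dwell times $\tau_u=d_uT$ on the max agent and $\tau_w=d_wT$ on the min agent. We compare the value that OMSd computes with two unconstrained continuous-time values. These are $V^-$, where max leads, and $V^+$, where min leads. They generally differ when the Isaacs condition fails.

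We answer the question for finitely many modes with bounded Lipschitz dynamics and rewards, and a discount rate above the Lipschitz constant of the dynamics. Let $d_u,d_w\ge2$ and $\tau_u,\tau_w\to0$. The value converges to $V^-$ for every plant exactly when $\tau_u-\tau_w\gg\tau_w^2$. It converges to $V^+$ for every plant exactly when $\tau_w-\tau_u\gg\tau_u^2$ and $d_w\to\infty$. In particular, a difference of one sample between the dwell times can reverse the order of play.

These statements follow from matching upper and lower bounds in terms of a quantity that we call the *recovery cost*. The faster agent can answer each switch of its opponent. It must also make switches of its own in order to steer the state, and each of these lets the opponent put it out of phase. The recovery cost counts the steps lost before it catches up. Balancing this loss against the steering error produces the exponents $1/2$ and $1/3$.

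In switched control with one agent, rounding a relaxed control has an error linear in the grid size [12] and in the dwell time [16]. Our strategies adapt the accounting idea of these rounding methods to an opponent who reacts. For differential games, convergence of time discretizations goes back to [8], and the general error estimate is $O(T^{1/2})$, see [1,13]. Bokanowski and Warin [2] obtain first order when the dynamics separate into one term per agent. Our unconstrained case gives first order for finitely many modes, with neither separation nor the Isaacs condition.

In game theory, it is known that the timing of moves selects among values. Earlier models prescribe the timing through reaction lags or alternation [6,7], priority rules [10], or Poisson clocks [9]. Here the agents choose when to move, and thereby also choose their relative phase. Switching costs are another source of commitment [5,15], but they leave an agent free to move at any time. For bounds uniform in the number of modes, we use the extremal aiming method of [11]. The exponent $1/3$ arises from a balance of scales like that in homogenization [4], and two of our examples use the orthogonal pushes of balancing games [14].

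To our knowledge, the new elements are: (i) the criterion for which agent leads; (ii) sharp error bounds for all pairs of dwell times, both for a fixed number of modes and uniformly in that number; and (iii) resulting bounds for the Nash problem with dwell times, which [3] studies only without them.

Sec. 2 defines the problem and Sec. 3 constructs the strategies. Sec. 4 states the main results and proves the upper bounds, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

## 2 Problem definition

### 2.1 Unconstrained case

Let $U$ and $W$ be the finite mode sets of the max and min agents. A *plant* consists of these sets, an initial state $y_0\in\mathbb R^n$, dynamics $F$, and a reward rate $R$. A *play* is a piecewise constant signal $a(t)=(u(t),w(t))$. Its trajectory and return are
$$
\dot y=F(y,a),\qquad J=\int_0^\infty e^{-t}R(y,a)\,dt. \tag{1}
$$
Time is scaled so that the discount rate is 1.

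**Assumption 1** *For every mode pair, $|F|\le1$ and $R\in[0,1]$. In the variable $y$, the function $R$ is 1-Lipschitz and $F$ is $L$-Lipschitz, for a fixed $L\in[0,1)$.*

Other bounds on $|F|$ and on the Lipschitz constant of $R$ reduce to these by scaling $y$ and $R$. Remark 3 treats $L\ge1$. Let $\mathcal P$ be the class of plants satisfying Assumption 1, and $\mathcal P_N$ the subclass with $|U|,|W|\le N$.

Fix a sampling period $T\in(0,1]$. At step $k\ge0$ the agents select $u_k,w_k$, which are held on $[kT,(k+1)T)$. Both know the plant and all earlier modes. With $\beta=e^{-T}$, we have $J=(1-\beta)\sum_k\beta^kr_k$, where
$$
r_k=\frac1{1-\beta}\int_0^Te^{-s}R(y(kT+s),u_k,w_k)\,ds\in[0,1].
$$
This is the problem of [3], up to normalization.

Let $v_T^-$ be the value when max moves first at each step and min sees $u_k$ before choosing $w_k$. Let $v_T^+$ be the value in the opposite order. The lower and upper values of the plant are
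$$
V^\pm=\lim_{T\to0}v_T^\pm. \tag{2}
$$
These limits are classical [1,8]. Their existence also follows from Proposition 5 below.

### 2.2 Dwell time constraints

The max agent *switches* at step $k\ge1$ if $u_k\ne u_{k-1}$, and its switches must be at least $d_u\ge1$ steps apart. The min agent obeys the same rule with $d_w\ge1$. Choosing the initial mode does not count as a switch. We write
$$
\tau_u=d_uT,\qquad \tau_w=d_wT,\qquad q=d_w-1,\qquad \eta=d_u-d_w.
$$
The *lock* of min at step $k$ is the number of steps $k,k+1,\dots$ at which it must repeat $w_{k-1}$. The lock equals $q$ at the step after a switch, and then decreases by one per step until it reaches zero. At lock zero, min is *free*.

Denote by $v^-$ the constrained value when max moves first, and by $v^+$ the constrained value when min moves first. OMSd approximates $v^-$. Backward induction on finite horizons and a diagonal argument show that both games have values and optimal pure strategies.

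Exchanging the agents and replacing $R$ by $1-R$ turns $v^\pm,V^\pm$ into $1-v^\mp,1-V^\mp$. It therefore suffices to compare $v^-$ and $v^+$ with $V^-$.

### 2.3 Nash problem

Suppose now that neither agent sees the current mode of the other. An optimal first-mover strategy is still available to each. It guarantees at least $v^-$ for max, and at most $v^+$ for min. Hence $v^-\le v^+$, and any pure or mixed Nash value lies in $[v^-,v^+]$. These two pure strategies form a saddle point up to an error $v^+-v^-$.

## 3 Strategies

### 3.1 Following a reaction function

Divide time into *epochs* of $K$ steps and duration $\Delta=KT\le1$. Before each epoch, min selects a reaction function $\phi:U\to W$. The *ideal play* uses the pair $(u_k,\phi(u_k))$ at step $k$. A step is *late* if $w_k\ne\phi(u_k)$. We use two rules for following $\phi$.

* *Reactive rule:* play $\phi(u_k)$ whenever free.
* *Clocked rule:* take $K=d_w$, play $\phi(u_k)$ at the first step of the epoch, and hold this mode until the epoch ends.

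Under both rules, min voluntarily holds its initial mode for at least $d_w$ steps, as if step 0 were a switch.

**Definition 2** *The recovery cost is $\Lambda=\sum_{j\ge0}\max\{q-j\eta,0\}$.*

Thus $\Lambda=0$ if $d_w=1$, and $\Lambda=\infty$ if $d_w\ge2$ and $d_u\le d_w$. For $\eta\ge1$, comparison with an integral gives
$$
\frac{q^2}{2\eta}\le\Lambda\le q+\frac{q^2}{2\eta}. \tag{3}
$$

**Lemma 3** *For any admissible max sequence and any reaction functions, the time spent in late steps during $[0,t]$ is at most $\theta(1+t)$, where*
$$
\theta=\begin{cases}2\Lambda/K&\text{for the reactive rule, if }\Lambda<\infty,\\ q/d_u+qT&\text{for the clocked rule.}\end{cases} \tag{4}
$$

*Proof:* Consider the reactive rule. If $q=0$ no step is late, so assume $q,\eta\ge1$. In a given epoch, at most $q\le\Lambda$ steps pass before min is first free. It then plays $\phi(u)$ until max switches.

Let $k_0<k_1<\dots$ be the subsequent max switches in this epoch, and let $\ell_j\le q$ be the lock at $k_j$. Min becomes free at $k_j+\ell_j<k_{j+1}$. It plays $\phi(u)$ from that step on, with no further switch before $k_{j+1}$. The switch at $k_j$ thus causes at most $\ell_j$ late steps, and
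$$
\ell_{j+1}\le\max\{k_j+\ell_j+d_w-k_{j+1},0\}\le\max\{\ell_j-\eta,0\}.
$$
So $\sum_j\ell_j\le\Lambda$, and the epoch has at most $2\Lambda$ late steps. At most $1+t/\Delta$ epochs meet $[0,t]$, which gives late time at most $(2\Lambda/K)(\Delta+t)$.

Under the clocked rule, an epoch has at most $q$ late steps, and none before max switches in it. There are at most $1+t/\tau_u$ max switches in $[0,t]$, so the late time is at most $qT+qt/d_u$. ■

### 3.2 Imitating a virtual game

Each agent can privately simulate a *virtual game*. This is the unconstrained max-first game for the same plant, with an arbitrary period $h\in(0,1]$. The agent lets an optimal strategy play its own role there, and supplies the virtual opponent's modes itself. The real and virtual games have separate clocks. An account $D(u,w)$, initially zero, compares the times they have spent in each mode pair.

**Algorithm 1** (leader). Here $D(u,w)$ is real time minus virtual time. Repeat:

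1. Let $u$ be the next mode selected by the virtual max strategy.
2. If $D(u,w)>0$ for some $w$, advance the virtual game one step with $(u,w)$.
3. Otherwise, hold $u$ for $d_u$ real steps and record the modes of min.

**Algorithm 2** (follower). Here $D(u,w)$ is virtual time minus time in the ideal play. For each epoch:

1. For each $u$, while $D(u,w)\le0$ for all $w$, advance the virtual game one step with $u$ and the optimal virtual reply.
2. For each $u$, choose $\phi(u)$ with $D(u,\phi(u))>0$.
3. Follow $\phi$ during the epoch, by the reactive or the clocked rule.

The loops in the first line of Algorithm 2 terminate, since each pass adds $h$ to $\sum_wD(u,w)$.

## 4 Analysis

We use $C$ for constants depending only on $L$. The notation $A\asymp B$ means that each side is at most a constant multiple of the other.

### 4.1 Fixed number of modes

It is convenient to include the reward in the state. Put $\xi(t)=\int_0^tR\,ds$, $\varepsilon=(1-L)/2$, and $x=(y,\varepsilon\xi)$. Then $\dot x=G(x,a)$, where $G=(F,\varepsilon R)$ satisfies $|G|\le2$ and has Lipschitz constant $\bar L=L+\varepsilon<1$. Integration by parts gives $J=\int_0^\infty e^{-t}\xi\,dt$. Any two plays therefore satisfy
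$$
|J-J'|\le\frac1\varepsilon\int_0^\infty e^{-t}|x(t)-x'(t)|\,dt. \tag{5}
$$
Let $m(t)\in\mathbb R^{U\times W}$ list the time that a play spends in each pair during $[0,t]$. The next estimate is the standard one behind sum-up rounding [12].

**Lemma 4** *If $\|m(t)-m'(t)\|_1\le B(1+t)$ for all $t\ge0$, then $|J-J'|\le CB$.*

*Proof:* We have
$$
x(t)-x'(t)=\int_0^t[G(x,a)-G(x',a)]\,ds+\sum_{i\in U\times W}\int_0^tG(x',i)\,d(m_i-m_i').
$$
Each function $s\mapsto G(x'(s),i)$ is bounded by 2 and is 2-Lipschitz. Integration by parts bounds the sum by $2B(1+t)^2$. By Gronwall's inequality, $|x-x'|\le2B(1+t)^2e^{\bar Lt}$. Now apply (5). ■

**Proposition 5** *For every plant in $\mathcal P_N$, the limits (2) exist. For either rule of Lemma 3,*
$$
-CN^2\tau_u\le v^--V^-\le C(N^2\Delta+\theta). \tag{6}
$$

*Proof:* In Algorithm 1, an account decreases only when it is positive, and a block of real steps adds only to accounts that were nonpositive. Hence $-h\le D\le\tau_u$. In Algorithm 2, the same reasoning gives $-\Delta\le D\le h$.

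Let $H=\tau_u+h$ for Algorithm 1 and $H=\Delta+h$ for Algorithm 2. In each case, two plays are extended in increments of at most $H$, and all accounts have magnitude at most $H$. The accounts sum to the difference of the two clocks, which is thus at most $N^2H$ in magnitude. So both clocks tend to infinity, and the strategies are well defined.

Given $t$, take a stage at which the real clock $t_1$ is within $H$ of $t$, and let $t_2$ be the virtual clock. The two plays compared by the accounts satisfy
$$
\|m(t)-m'(t)\|_1\le|t-t_1|+N^2H+|t-t_2|\le4N^2H.
$$
For Algorithm 2, replacing the ideal play by the real one adds at most $2\theta(1+t)$, by Lemma 3. The virtual return is at least $v_h^-$ in Algorithm 1 and at most $v_h^-$ in Algorithm 2. Lemma 4 now yields
$$
-CN^2(\tau_u+h)\le v^--v_h^-\le C\bigl(N^2(\Delta+h)+\theta\bigr).
$$
For $d_u=d_w=1$, the left inequality and its version with $T,h$ exchanged give $|v_T^--v_h^-|\le CN^2(T+h)$. Thus $V^-$ exists, and $V^+$ exists by symmetry. Letting $h\to0$ proves (6). ■

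We can now state the main result. Define
$$
E=\tau_w+\min\Bigl\{\frac q{d_u},\sqrt{\Lambda T}\Bigr\}. \tag{7}
$$

**Theorem 6** *Let $N\ge4$. For all $T\in(0,1]$ and $d_u,d_w\ge1$, with constants depending only on $L$ and $N$,*
$$
\sup_{\mathcal P_N}(V^--v^-)\asymp\sup_{\mathcal P_N}(V^--v^+)\asymp\min\{1,\tau_u\}, \tag{8}
$$
$$
\sup_{\mathcal P_N}(v^--V^-)\asymp\min\{1,E\}, \tag{9}
$$
$$
\sup_{\mathcal P_N}(v^+-V^-)\asymp\min\{1,E+1/d_u\}. \tag{10}
$$
*The lower bounds already hold over four fixed plants, independent of $T,d_u,d_w$.*

*Proof:* The lower bounds are proved in Sec. 5. The upper bound in (8) follows from (6) and $v^-\le v^+$.

For (9), the clocked rule gives the bound $CN^2(\tau_w+q/d_u)$. For the reactive rule, take $K=\max\{1,\lceil\sqrt{\Lambda/T}\rceil\}$. Then $\Delta\le T+\sqrt{\Lambda T}$ and $\theta\le2\sqrt{\Lambda T}$, which gives the bound $CN^2(T+\sqrt{\Lambda T})$. If a rule is unavailable because $\Delta>1$ or $\Lambda=\infty$, its bound is trivially true, since all values lie in $[0,1]$. The smaller of the two bounds is at most $CN^2E$.

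For (10), min computes the replies $\tilde w_k$ of Algorithm 2 and applies them one step later. That is, $w_0$ is arbitrary and $w_{k+1}=\tilde w_k$. This is admissible because $\tilde w_0$ is held for $d_w$ steps. The pair applied at step $k+1$ equals $(u_k,\tilde w_k)$ unless max switches at $k+1$. The delay therefore changes $m(t)$ in norm by at most
$$
2T+2T(1+t/\tau_u)=4T+2t/d_u.
$$
By Lemma 4, it adds at most $C(T+1/d_u)$ to the return. ■

For $d_u=d_w=1$, the theorem gives an error of order $T$. For $d_u=2d_w$ and $d_w\ge2$, we have $\Lambda=q$, so the error has order $\tau_w^{1/2}$ as $\tau_w\to0$.

### 4.2 Arbitrary number of modes

When the modes come from a fine discretization of continuous actions, the factor $N^2$ matters. To remove it, we replace the accounts by extremal aiming [11].

**Proposition 7** *For every plant in $\mathcal P$ and either rule of Lemma 3,*
$$
-C\sqrt{\tau_u}\le v^--V^-\le C(\sqrt\Delta+\theta). \tag{11}
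$$

*Proof:* Take $h=\Delta/j$ for an integer $j$, and advance the real and virtual games together, one epoch at a time. Let $\hat x,\hat x'$ be their states at the start of an epoch, and put $p=\hat x-\hat x'$.

For the upper bound, choose $\phi(u)$ to minimize $p\cdot G(\hat x,u,w)$ over $w$, and $\hat u$ to maximize $p\cdot G(\hat x,u,\phi(u))$. Min follows $\phi$ in the real game and feeds $\hat u$ to its optimal virtual strategy. The ideal pair $\bar a$ and the virtual pair $a'$ then satisfy, throughout the epoch,
$$
p\cdot[G(\hat x,\bar a)-G(\hat x,a')]\le0. \tag{12}
$$

For the lower bound, we may assume $\tau_u\le1$ and take $\Delta=\tau_u$. Now choose $\phi(u)$ to maximize $p\cdot G(\hat x,u,w)$ over $w$, and $\hat u$ to minimize $p\cdot G(\hat x,u,\phi(u))$. Max holds $\hat u$ in the real game and answers its optimal virtual strategy with $\phi$. Then (12) holds with $\bar a$ equal to the real pair $a$, so we can take $\theta=0$.

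In both cases, let $\chi$ be the indicator of $a\ne\bar a$, and put $\psi=(|x-x'|^2+\Delta)^{1/2}$. Within an epoch, $|x-\hat x|\le2\Delta$ and $|x-x'-p|\le4\Delta$. Using (12), almost everywhere,
$$
\begin{aligned}
\psi\dot\psi&\le\bar L\psi^2+4\chi\psi+(x-x')\cdot[G(x,\bar a)-G(x,a')]\\
&\le\bar L\psi^2+4\chi\psi+4\Delta\psi+16\Delta.
\end{aligned}
$$
Since $\psi\ge\sqrt\Delta$ and $\Delta\le1$, we obtain $\dot\psi\le\bar L\psi+4\chi+20\sqrt\Delta$. Gronwall's inequality and Lemma 3 give
$$
\psi(t)\le(20\sqrt\Delta+4\theta)(1+t)e^{\bar Lt}.
$$
Apply (5) and let $j\to\infty$. ■

**Theorem 8** *For all $T\in(0,1]$ and $d_u,d_w\ge1$, with constants depending only on $L$,*
$$
\sup_{\mathcal P}|v^--V^-|\asymp\min\Bigl\{1,\ \sqrt{\tau_u}+\min\Bigl\{\frac q{d_u},(\Lambda T)^{1/3}\Bigr\}\Bigr\}. \tag{13}
$$

*Proof:* The lower bound is proved in Sec. 5. If $d_u<d_w$ the right side is 1, so assume $d_u\ge d_w$. In (11), the clocked rule gives $C(\sqrt{\tau_w}+q/d_u)$. The reactive rule with $K=\max\{1,\lceil\Lambda^{2/3}T^{-1/3}\rceil\}$ gives $C(\sqrt T+(\Lambda T)^{1/3})$. As before, each bound is trivial when its rule is unavailable. Combine the smaller one with the left inequality in (11). ■

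For $d_u=2d_w$ and $d_w\ge2$, the worst-case error thus has order $\tau_w^{1/3}$ as $\tau_w\to0$.

### 4.3 Which agent leads

**Corollary 9** *Consider a sequence of parameters with $T\in(0,1]$ and $d_u,d_w\ge2$.*

*(a) We have $v^-\to V^-$ for every plant in $\mathcal P$ if and only if $\tau_u\to0$, eventually $\tau_u>\tau_w$, and $\tau_w^2/(\tau_u-\tau_w)\to0$.*

*(b) We have $v^-\to V^+$ for every plant in $\mathcal P$ if and only if $\tau_w\to0$, eventually $\tau_w>\tau_u$, $\tau_u^2/(\tau_w-\tau_u)\to0$, and $d_w\to\infty$.*

*Proof:* Since the lower bounds of Theorem 6 use four fixed plants, the convergence in (a) is equivalent to $\tau_u+E\to0$. This forces $d_u>d_w$ eventually, because otherwise $E\ge1/2$.

Assume then that $d_u>d_w$ and $\tau_u\to0$. Whenever $q/d_u<1/2$, we have $\eta\ge q$, so $\Lambda T=qT\le\tau_u$. Hence $E\to0$ if and only if $\Lambda T\to0$. By (3), this means $q^2T/\eta\to0$. The last quantity is within a factor 4 of $\tau_w^2/(\tau_u-\tau_w)$, which proves (a).

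By (8) and (10), we have $v^+\to V^-$ for every plant exactly when these conditions hold and $d_u\to\infty$. Exchanging the agents proves (b). ■

For instance, let $d\to\infty$ with $d^2T\to0$, and let max move first throughout. Dwell times $(d_u,d_w)=(d+1,d)$ give the limit $V^-$, while $(d,d+1)$ give $V^+$. For $(d,d)$, Sec. 5.2 exhibits a plant whose value stays away from both.

**Remark 1** By Sec. 2.3 and Theorem 6, the Nash problem for a plant in $\mathcal P_N$ has a pure saddle point up to an error $CN^2(\tau_u+E+1/d_u)$. Under the conditions of Corollary 9(a) and $d_u\to\infty$, this error vanishes and every Nash value tends to $V^-$. No exact pure equilibrium has to exist, unlike in [3, Proposition 2].

**Remark 2** Suppose dwell times are imposed only to shorten the search in an otherwise unconstrained game. Theorem 6 then describes a bias that no search budget removes. Restricting both agents to a common clock of period $\tau$ gives the value $v_\tau^-$, whose error is $O(N^2\tau)$. Equal dwell times $\tau\ge2T$ allow both agents more sequences, yet their worst-case error does not tend to zero.

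**Remark 3** If $L\ge1$, fix $\alpha\in(0,1/L)$ and choose $\varepsilon\in(0,1]$ with $\alpha\bar L<1$. The trajectory estimates above change only in their constants. Since $|\xi-\xi'|\le t$, we may use $|\xi-\xi'|\le t^{1-\alpha}|\xi-\xi'|^\alpha$ in deriving (5). Each upper bound $B$ then becomes $C_\alpha B^\alpha$. In particular, Corollary 9 holds for every finite $L$.

## 5 Worst-case examples

All plants in this section have state-independent dynamics, start at $y_0=0$, and satisfy Assumption 1. Put $\rho(y)=\min\{|y|,1\}$. If a scalar $y$ moves with constant velocity $\pm1$ on an interval $I$ of length $|I|\le1$, then
$$
\int_I\rho(y)\,dt\ge|I|^2/4, \tag{14}
$$
because the integral is smallest when $y$ crosses zero at the midpoint.

### 5.1 Losses due to one dwell time

**Example 10** *Steering.* One agent, with dwell time $d$, chooses $\dot y=\pm1$ to minimize $\int e^{-t}\rho(y)\,dt$. The other agent has a single mode. Without the constraint, the optimal cost tends to zero with $T$.

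Let $\tau=\min\{1,dT\}$. Apart from an initial interval shorter than $\tau$, any admissible signal can be cut into constant pieces with lengths in $[\tau/2,\tau]$. By (14), the average of $\rho$ on each piece is at least $\tau/8$. The pieces meeting $[1,2]$ cover it and lie in $[0,3]$, so the cost is at least $e^{-3}\tau/8$.

Assigning this task to max, with $R=1-\rho$, proves the lower bounds in (8). Assigning it to min, with $R=\rho$, gives $v^--V^-\ge e^{-3}\min\{1,\tau_w\}/8$. □

**Example 11** *Matching.* Let $U=W=\{0,1\}$, $F=0$ and $R=\mathbf 1\{u\ne w\}$, so that $V^-=0$. When min moves first, max plays $u_k\ne w_k$ whenever it is free. It is rewarded at step 0 and then at least once every $d_u$ steps. Hence $v^+\ge(1-\beta)/(1-\beta^{d_u})\ge1/d_u$. □

**Example 12** *Steering in the plane.* Max chooses $\omega$ among $N$ equally spaced unit vectors, and min chooses $s=\pm1$. Let $\dot y=s\omega$ and $R=1-\rho(y)$. An unconstrained max can pick $|\omega\cdot y|\le(\pi/N)|y|$ at each step. Since $|y(kT)|\le kT$, this gives
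$$
|y(kT)|^2\le(\pi/N)(kT)^2+kT^2,
$$
so $V^-\ge1-\sqrt{\pi/N}$.

Now let $d_u\ge d_w$. At step 0 and at each max switch, min chooses $s$ with $s\omega\cdot y\ge0$, and otherwise it keeps $s$. This is admissible. Then $|y(t)|^2$ is at least the sum of the squared lengths of the intervals between max switches in $[0,t]$, including the first and last intervals. There are at most $2+t/\tau_u$ of them. By Cauchy–Schwarz, $|y(t)|^2\ge\min\{1,\tau_u\}/3$ for $t\ge1$. Letting $N$ grow,
$$
\sup_{\mathcal P}(V^--v^-)\ge e^{-1}\sqrt{\min\{1,\tau_u\}/3}.\qquad\square
$$

### 5.2 Losses due to recovery

The remaining terms arise when min must steer and match at the same time. Let $\Omega$ be a finite set of unit vectors in the plane. Max chooses $(\omega,b_u)\in\Omega\times\{0,1\}$, min chooses $(s,b_w)\in\{-1,1\}\times\{0,1\}$, and
$$
\dot y=s\omega,\qquad R=\tfrac12\rho(y)+\tfrac12\mathbf 1\{b_u\ne b_w\}. \tag{15}
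$$
An unconstrained min that moves second can copy the bit and choose $s\omega\cdot y\le0$. Then $|y(kT)|^2\le kT^2$, so $V^-=0$ for every $\Omega$.

**Proposition 13** *Let $d_u\ge d_w\ge2$ and $(d_u+1)T\le1$. There is an absolute constant $c>0$ such that, for plant (15):*

*(a) if $\Omega$ is a singleton, then $v^-\ge c\min\{q/d_u,\sqrt{\Lambda T}\}$;*

*(b) for some finite $\Omega$ depending on $T,d_u,d_w$, we have $v^-\ge c\min\{q/d_u,(\Lambda T)^{1/3}\}$.*

*Proof:* We describe a strategy for max. It starts an *attack* at any step that is not part of an earlier attack and at which the lock of min is at least $q/2$. It then sets $b_u$ opposite to the current $b_w$, selects $\omega$, and holds this mode for the $d_u$ steps of the attack. Outside attacks it keeps its mode. This strategy is admissible. An attack that starts at lock $\ell$ contains at least $\ell$ *mismatches*, meaning steps with $b_u\ne b_w$.

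Fix any admissible response of min. Call a step *calm* if it is outside attacks, the bits agree, and min does not switch. A *rest* is a maximal block of consecutive calm steps. The velocity is constant during a rest. We need three observations.

1. If min switches outside attacks, an attack starts at the next step, at lock $q$.

2. A rest can end only with such a switch. Indeed, the lock at a calm step is below $q/2$ and does not increase. So the next step is outside attacks, and it is calm unless min switches.

3. Suppose an attack starts at step $k$ at lock $\ell$, with $\ell-\eta\ge q/2$. Then no calm step occurs until another attack has started, at lock at least $\ell-\eta$. To see this, suppose first that min switches during the attack. It does so no earlier than $k+\ell$, so its lock at $k+d_u$ is at least $\ell-\eta$. If instead it does not switch, the bits disagree until its next switch, to which observation 1 applies.

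If $\eta=0$, it follows that there is at most one rest. If $\eta\ge1$, any two rests are separated by at least $\lfloor q/(2\eta)\rfloor+1$ attacks. By (3), the number of mismatches between them is at least
$$
\max\{q/2,\ q^2/(4\eta)\}\ge\Lambda/4.
$$
Let $\mu$ be the total mismatch time in $[0,3]$, and $P$ the number of rests meeting $[0,2]$. In both cases,
$$
P\le1+\frac{4\mu}{\Lambda T}. \tag{16}
$$

A step that is not calm is a mismatch, belongs to an attack, or immediately precedes one. The attacks that account in this way for steps in $[0,2]$ end by time 3, so there are at most $2\mu/(qT)$ of them. The time in $[0,2]$ that is not calm is therefore at most
$$
\mu+\frac{2\mu}{q}(d_u+1)\le\frac{4\mu d_u}{q}.
$$
We also have
$$
J\ge\frac{e^{-3}}2\Bigl(\mu+\int_0^2\rho(y)\,dt\Bigr). \tag{17}
$$
If $\mu\ge q/(16d_u)$, then (17) gives both required bounds on $J$. We may thus assume that all of $[0,2]$ is calm, except for a time of at most $1/4$.

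(a) The calm part of $[0,1]$ has length at least $3/4$ and consists of at most $P$ intervals. The state moves on a line, so (14) and Cauchy–Schwarz give $\int_0^1\rho(y)\,dt\ge1/(8P)$. Either $\mu\ge\sqrt{\Lambda T}$, or (16) gives $1/P\ge\min\{1,\sqrt{\Lambda T}\}/5$. Since $q/d_u<1$, (17) proves the claim in both cases.

(b) At the start of each attack, max selects $\omega$ orthogonal to the current state, by a fixed rule. Min has finitely many mode sequences up to time 3, so only finitely many directions can occur by then. Let $\Omega$ contain these and the initial direction. After time 3, max keeps its mode.

Fix $t\in[1,2]$ and cut $[0,t]$ at the starts of attacks. Let $\sigma_i$ be the signed displacement on the $i$-th segment. By orthogonality, $|y(t)|^2=\sum_i\sigma_i^2$.

By observations 1 and 2, each segment contains at most one rest, possibly truncated at $t$. No rest is split between segments. On a segment containing a rest, $|\sigma_i|$ is at least the calm time minus the remaining time of that segment. There are at most $P$ such segments, and over them $\sum_i|\sigma_i|\ge3/4-1/4$. By Cauchy–Schwarz,
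$$
|y(t)|\ge\frac1{2\sqrt P}\qquad\text{for all }t\in[1,2].
$$
Either $\mu\ge(\Lambda T)^{1/3}$, or (16) gives $1/\sqrt P\ge\min\{1,(\Lambda T)^{1/3}\}/\sqrt5$. Again (17) proves the claim. ■

*Proof of the lower bounds in Theorems 6 and 8:* Example 10 gives (8) and the term $\tau_w$ in (9). The other term of $E$ vanishes when $d_w=1$, so let $d_w\ge2$.

First suppose $d_u\ge d_w$. If $(d_u+1)T\le1$, use Proposition 13(a), whose plant has two max modes and four min modes. Otherwise $\tau_u>1/2$, so $q/d_u\le2\tau_w$ and Example 10 suffices. In particular, the supremum in (9) is bounded below by a positive constant when $d_u=d_w\ge2$. Decreasing $d_u$ can only increase $v^-$, which covers $d_u<d_w$. Bound (10) follows from (9), the inequality $v^+\ge v^-$, and Example 11. Altogether four fixed plants were used.

For (13), the case $d_u<d_w$ follows from (9). For $d_u\ge d_w$, Example 12 gives the term $\sqrt{\tau_u}$. This suffices if $d_w=1$ or $(d_u+1)T>1$. In the remaining case, Proposition 13(b) gives the other term. ■

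Finally, consider plant (15) with one direction, equal dwell times $d\ge2$, and $(d+1)T\le1$. We have $V^+\ge1/2$, since an unconstrained max that moves second can always mismatch. In the constrained max-first game, min can keep $s$ fixed and copy the bit, which gives the return $(1-e^{-1})/2$. Together with Proposition 13(a), this shows
$$
V^-+\frac c2\le v^-\le V^+-\frac1{2e}.
$$
For this plant, equal dwell times of at least two samples approximate neither Stackelberg game, however small the sampling period is.

## 6 Conclusions and future work

For the plants of Assumption 1, we have determined up to constants how far the dwell-time minimax value can lie from the continuous-time values. Short dwell times make the slower agent the leader once their difference dominates their squares. If that agent moves second, its dwell time must also span many samples. The recovery cost explains both this threshold and the loss of the first-order accuracy available to a single agent.

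We have not identified the limits in the critical range $|\tau_u-\tau_w|=O(\tau_w^2)$. Recovery then takes a nonvanishing time, which suggests a limit game with the relative phase as an extra state. It would also be useful to treat the networked models of [3], whose buffers of delayed inputs fall outside (1).
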